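# Minimax Regret is Not Determined by Bayes Risk Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

The constant regret achievable against finitely many experts is set by the curvature of the Bayes risk relative to log loss. We ask whether anything similar holds for the regret against the best fixed prediction. For a general proper loss on $n$ outcomes, that regret is known only to within a factor $O(n\ln T)$, by comparison with i.i.d. outcomes. We show that this factor is optimal: there are mixable losses whose i.i.d. regret is at most 3 at every horizon and whose minimax regret is of order $n\ln T$. We then show that it is PSPACE-hard to distinguish minimax regret below $n^{\gamma}$ from minimax regret above $n^{1-\gamma}$, for any $\gamma>0$, even when the Bayes risk is efficiently computable. So unless PSPACE equals the polynomial hierarchy, no formula with a bounded number of maxima, minima and averages over finite-dimensional variables can improve the exponent of $n$.

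## 1. Introduction

In the basic game of online learning, a learner makes a prediction in each of $T$ rounds, sees one of $n$ possible outcomes, and pays a loss. Its *regret* is the amount by which its total loss exceeds that of the best single prediction in hindsight. The minimax regret depends on the loss only through a concave function on the simplex, the *Bayes risk* (Abernethy et al., 2009). One would like to read the regret off the shape of that function.

For competition with finitely many experts this can be done. Constant regret is then a matter of mixability (Vovk, 1995), and van Erven et al. (2012) identified the mixability constant with the curvature of the Bayes risk relative to that of log loss. They also examined the flatness condition of Abernethy et al. (2009), which gives logarithmic regret against all fixed predictions, and noted that it is only sufficient. The best general result for that game is due to Frongillo et al. (2026). They locate the minimax regret between the regret for i.i.d. outcomes and $O(n\ln T)$ times that quantity.

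It has remained unclear whether the factor $n$ reflects the game or the analysis. We prove that the full factor $n\ln T$ occurs, for a mixable loss whose relative curvature has bounded trace (Theorem 6). On countably many outcomes, bounded i.i.d. regret is even compatible with polynomial minimax regret (Corollary 7). In Section 5 the same construction is made to simulate interactive proofs. This gives a threshold: approximating the regret within $O(n\ln T)$ is a Merlin–Arthur problem, whereas approximating it within $n^{1-\gamma}$ is PSPACE-hard (Theorem 12). Section 6 discusses related work and the limits of these results.

## 2. Setting

Let $[n]=\{1,\dots,n\}$ be the outcomes and $\Delta^n$ the distributions on them. A loss is a map $\ell\colon\mathcal V\to\mathbb R_+^n$ on a set of predictions. Its risk and Bayes risk are
$$L(p,x):=p'\ell(x),\qquad \underline L(p):=\inf_{x\in\mathcal V}L(p,x).$$
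The loss is *proper* if $\mathcal V=\Delta^n$ and $L(p,p)=\underline L(p)$ for all $p$. It is *$\eta$-mixable* if, for every finitely supported distribution $\nu$ on $\mathcal V$, some $x^*\in\mathcal V$ satisfies $e^{-\eta\ell_i(x^*)}\ge\mathbb E_{x\sim\nu}e^{-\eta\ell_i(x)}$ for all $i$.

The *minimax regret* is
$$R_T:=\inf\ \max_{y_1,\dots,y_T}\ \mathbb E\Big[\sum_{t=1}^T\ell_{y_t}(x_t)-\inf_{x\in\mathcal V}\sum_{t=1}^T\ell_{y_t}(x)\Big],$$
where the outer infimum is over possibly randomised rules that choose $x_t$ from $y_1,\dots,y_{t-1}$. Suppose $\mathcal V$ is compact and convex and each $\ell_i$ is continuous and convex. Then Abernethy et al. (2009, Theorem 1) show that
$$R_T=\sup\ \mathbb E\Big[\sum_{t=1}^T\underline L(p_t)-T\underline L(\hat p_T)\Big].\tag{1}$$
Here the supremum is over all laws of $(Y_1,\dots,Y_T)$, $p_t$ is the conditional law of $Y_t$ given the past, and $\hat p_T$ is the empirical distribution.

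Restricting (1) to i.i.d. laws defines the *i.i.d. regret*
$$I_T:=\sup_{p\in\Delta^n}T\big(\underline L(p)-\mathbb E_p\,\underline L(\hat p_T)\big).$$
Frongillo et al. (2026, Theorem 1.8) prove that there is a universal constant $C_0$ such that every proper loss satisfies
$$I_T\le R_T\le C_0\,n\ln T\cdot I_T\qquad (T\ge n\ge2).\tag{2}$$

The i.i.d. regret is a measure of curvature. Taking Hessians in the first $n-1$ coordinates of $p$, put
$$\mathsf C(p):=(\mathsf H\underline L_{\log}(p))^{-1}\,\mathsf H\underline L(p),$$
where $\underline L_{\log}$ is the Shannon entropy. The eigenvalues of $\mathsf C(p)$ are non-negative. A smooth strictly proper loss is $\eta$-mixable exactly when they never exceed $1/\eta$ (van Erven et al., 2012, Theorem 10). The matrix $-(\mathsf H\underline L_{\log}(p))^{-1}$ is the covariance of a single outcome. Hence, at every interior point where $\underline L$ has a second-order Taylor expansion,
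$$t\big(\underline L(p)-\mathbb E_p\,\underline L(\hat p_t)\big)\longrightarrow\tfrac12\operatorname{Tr}\mathsf C(p)\qquad(t\to\infty).\tag{3}$$

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the point mass at $i$, and $\|f\|_p^2:=\sum_ip_if_i^2$. The first $s-1$ entries of a string $\sigma$ form $\sigma_{<s}$. The dual of a convex cone $\mathcal K$ is $\mathcal K^*:=\{b: p'b\ge0\text{ for all }p\in\mathcal K\}$. Appendix A states the standard tools that we use.

## 3. A Family of Quadratic Losses

Our game consists of $m$ one-dimensional estimation problems. Each has noisy outcomes of low curvature, called *probes*, and almost noiseless outcomes of high curvature, called *locks*. An adversary can collect regret from each problem in turn by probing it and then locking it.

An i.i.d. source could do the same only by probing many unlocked problems at once. We prevent this by letting predictions bet against any distribution that probes one problem before locking the earlier ones. Such a bet pushes the prediction to the boundary of a ball, whose curvature then acts as a lock on every problem.

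Fix integers $n\ge17$, $m\ge1$ and $T$ with $4m+1\le n$ and $T\ge n^{63}$. Set
$$\epsilon:=T^{-1/21}\le n^{-3},\qquad M:=\epsilon^{-9},\qquad r:=\epsilon^{10},\qquad \alpha:=r/\sqrt{m+1}.$$
Thus $Mr=\epsilon$ and $Tr^2=1/\epsilon$. No attempt is made to optimise the exponents.

For $j\in[m]$ and $y\in\{-1,1\}$ there are outcomes $\mathrm{probe}(j,y)$ and $\mathrm{lock}(j,y)$. The remaining outcomes are *idle*. For $p\in\mathbb R^n$ define the linear functions
$$w_j:=\sum_y p_{\mathrm{probe}(j,y)},\qquad z_j:=\sum_y y\,p_{\mathrm{probe}(j,y)},\qquad u_{j,y}:=p_{\mathrm{lock}(j,y)},\qquad u_j:=\sum_yu_{j,y},$$
and the cone
$$\mathcal K_0:=\{p\in\mathbb R^n_+:\ w_s\le m\,u_j\text{ for all }j<s,\ \ |z_j|\le r\,w_j\text{ for all }j\}.$$

A member of the family is specified by a closed convex cone $\mathcal K\subseteq\mathcal K_0$ and a set $A$, which is either $\{\alpha\}$ or $\mathbb R$. Its predictions are
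$$\mathcal V:=\{x=(a,v,b)\in A\times\mathbb R^m\times\mathcal K^*:\ \|x\|\le r\},$$
and its loss is
$$\ell_i(x):=\epsilon\,(1+b_i+\|x\|^2)+\begin{cases}(v_j-y)^2,& i=\mathrm{probe}(j,y),\\ M(v_j-ya)^2,& i=\mathrm{lock}(j,y),\\ 0,& i\text{ idle}.\end{cases}\tag{4}$$
Each $\ell_i$ is a strictly convex quadratic with values in $[0,2]$ on the compact convex set $\mathcal V$. So $L(p,\cdot)$ has a unique minimiser $x_p$, which is continuous in $p$.

We split the loss as
$$\ell(x)=g(v)+h(x),\tag{5}$$
where $g(v)$ equals $-2yv_j$ at $\mathrm{probe}(j,y)$ and vanishes elsewhere. The map $g$ is linear, with $\|g(v)\|_p^2=4\sum_jw_jv_j^2$. Each $h_i$ is $6\epsilon$-Lipschitz on $\mathcal V$, because its gradient has norm at most $4Mr+\epsilon+2\epsilon r$.

### 3.1 First Properties

Write $D(p,x):=L(p,x)-\underline L(p)$ for the excess risk, and let
$$\rho(p):=\epsilon\max\Big\{1,\frac{\operatorname{dist}(p,\mathcal K)}{2r}\Big\}.$$

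**Lemma 1** *Let $p\in\Delta^n$, $x\in\mathcal V$ and $\delta=x-x_p$. Write $\delta_0$ for the $a$-component of $\delta$ and $\delta_1,\dots,\delta_m$ for its $v$-components. Then*
$$D(p,x)\ge Q_p(\delta)+\rho(p)\|\delta\|^2,\qquad Q_p(\delta):=\sum_jw_j\delta_j^2+M\sum_{j,y}u_{j,y}(\delta_j-y\delta_0)^2.\tag{6}$$
*Consequently,*
$$\|\ell(x)-\ell(x_p)\|_p^2\le 8D(p,x).\tag{7}$$

**Proof** The point $(\alpha,0,0)$ satisfies the norm constraint strictly. Hence there is a multiplier $\mu\ge0$ such that $x_p$ minimises $L(p,x)+\mu(\|x\|^2-r^2)$ over $A\times\mathbb R^m\times\mathcal K^*$, with minimum value $\underline L(p)$. This function is quadratic, and on $\mathcal V$ it is at most $L(p,x)$. Expanding it at $x_p$ and using first-order optimality gives
$$D(p,x)\ge Q_p(\delta)+(\epsilon+\mu)\|\delta\|^2.$$

The $b$-component of $x_p$ minimises $\epsilon p'b+(\epsilon+\mu)\|b\|^2$ over $\mathcal K^*$. It is therefore the projection of $-\epsilon p/(2(\epsilon+\mu))$ onto $\mathcal K^*$. By Moreau's decomposition its norm is $\epsilon\operatorname{dist}(p,\mathcal K)/(2(\epsilon+\mu))$. This is at most $r$, so $\epsilon+\mu\ge\rho(p)$, which proves (6).

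By (5), the left side of (7) is at most $8\sum_jw_j\delta_j^2+72\epsilon^2\|\delta\|^2$. Since $72\epsilon^2\le8\rho(p)$, (7) follows from (6). ■

The next lemma lets us regard (4) as a proper loss.

**Lemma 2** *The loss $p\mapsto\ell(x_p)$ is continuous, proper and $1/8$-mixable. It has the same Bayes risk and minimax regret as $\ell$.*

**Proof** Continuity, properness and equality of the Bayes risks are immediate. From (7) and the bound $e^{-u}\le1-u+u^2$ for $|u|\le1$,
$$\sum_ip_i\,e^{(\ell_i(x_p)-\ell_i(x))/8}\le1\qquad\text{for all }p,x.$$
Given a finitely supported $\nu$, apply Ky Fan's inequality to the functions $\varphi_i(p)=\mathbb E_{x\sim\nu}e^{(\ell_i(x_p)-\ell_i(x))/8}$. It yields a $p$ with $\varphi_i(p)\le1$ for all $i$, which is mixability. When $\nu$ is a point mass, this says that every prediction is dominated by some $x_p$. Restricting the learner to such predictions therefore costs nothing. ■

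Call an index $s\in[m]$ *heavy* for $p$ if $w_s(p)>\epsilon\rho(p)$. A heavy index forces $p$ to be close to $\mathcal K$.

**Lemma 3** *Suppose $s$ is heavy for $p\in\Delta^n$, and let $q$ be the point of $\mathcal K$ nearest to $p$. Then*
$$\|p-q\|\le2\epsilon^8,\qquad w_s(q)\ge\epsilon^2/2,\qquad \|z(p)\|\le3\epsilon^8,\qquad u_j(p)\ge\epsilon^3\ \text{ for all }j<s.$$

**Proof** Heaviness gives $\rho(p)<1/\epsilon$ and $w_s(p)>\epsilon^2$. The first of these gives $\|p-q\|\le2r/\epsilon^2=2\epsilon^8$, and then $w_s(q)\ge\epsilon^2-4\epsilon^8\ge\epsilon^2/2$.

Projection onto a cone does not increase the norm, so $\|q\|\le1$ and $\|z(q)\|\le r\|w(q)\|\le\sqrt2\,r$. Thus $\|z(p)\|\le\sqrt2\,r+2\sqrt2\,\epsilon^8\le3\epsilon^8$. Finally, for $j<s$ we have $u_j(p)\ge w_s(q)/m-4\epsilon^8\ge\epsilon^3$. ■

## 4. Independent and Adversarial Outcomes

We now bound the i.i.d. regret from above and the minimax regret from below.

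### 4.1 Independent Outcomes

**Lemma 4** *Every loss of the form (4) has $I_t\le3$ for all $t\ge1$.*

**Proof** Fix $p$, write $\rho=\rho(p)$, and let $\xi:=t(\hat p_t-p)$. The quantity to be bounded is
$$\mathbb E\max_{x\in\mathcal V}\big[-\xi'(\ell(x)-\ell(x_p))-tD(p,x)\big].$$
By (5) and (6), it is at most the sum of
$$\mathbb E\sup_\delta\Big[6\epsilon\|\xi\|_1\|\delta\|-\tfrac{t\rho}2\|\delta\|^2\Big]\quad\text{and}\quad \mathbb E\sup_\delta\Big[2\sum_jz_j(\xi)\delta_j-tQ_p(\delta)-\tfrac{t\rho}2\|\delta\|^2\Big].$$
As $\rho\ge\epsilon$ and $\mathbb E\|\xi\|_1^2\le nt$, the first term is at most $18\epsilon n$.

For the second term, let $G$ be the matrix of the quadratic form $Q_p(\delta)+\frac\rho2\sum_{j=0}^m\delta_j^2$, and let $W:=\operatorname{diag}(0,w_1,\dots,w_m)$. The vector $\zeta:=(0,z(\xi))$ satisfies $\mathbb E\zeta\zeta'\preccurlyeq tW$. So the second term is at most
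$$\mathbb E\,\zeta'G^{-1}\zeta/t\le\operatorname{Tr}(G^{-1}W).$$
All eigenvalues of $G^{-1}W$ are at most 1, since $W\preccurlyeq G$.

Let $s$ be the largest heavy index, or $s=0$ if there is none. On the subspace $\delta_0=\delta_s=0$, the form $G$ equals $\sum_j(w_j+Mu_j+\rho/2)\delta_j^2$. For $j>s$ we have $w_j\le\epsilon\rho$. For $j<s$, Lemma 3 gives $Mu_j\ge\epsilon^{-6}$. Hence $W\preccurlyeq2\epsilon G$ on a subspace of codimension at most two. By the Courant–Fischer theorem, all but two eigenvalues of $G^{-1}W$ are at most $2\epsilon$. The total is at most $18\epsilon n+2+2\epsilon m\le3$. ■

### 4.2 Probing and Locking

For $\theta\in[-1,1]^m$ and $s\in[m]$, let $p^{s,\theta}$ assign mass
$$\frac{1+y\alpha\theta_s}{4}\ \text{ to }\mathrm{probe}(s,y),\qquad \frac{1+y\theta_j}{4m}\ \text{ to }\mathrm{lock}(j,y)\ \text{ for }j<s,$$
and the remaining mass to a fixed idle outcome. Then $p^{s,\theta}\in\mathcal K_0$.

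Given $J\subseteq[m]$, the adversary first draws $\theta$ at random. For each $s\in J$ in increasing order, it then plays a *stage* of $N:=\lfloor T/m\rfloor$ independent outcomes from $p^{s,\theta}$. It plays the idle outcome in any remaining rounds. The stages are long, in the sense that
$$\frac{N\alpha^2}{\pi^2}\ge\frac1{2\pi^2\epsilon\, m(m+1)}\ge\frac1{2\epsilon n^2}\ge\frac{\epsilon^{-1/3}}2.\tag{8}$$

**Lemma 5** *Suppose that all the distributions used by this adversary lie in $\mathcal K$, and that either $A=\{\alpha\}$ or $\theta\in\{-1,1\}^m$ always. Then the expected regret of any learner, with predictions $(a_t,v_t,b_t)$, is at least*
$$\frac12\sum_{s\in J}\ \sum_{t\text{ in stage }s}\mathbb E(v_{t,s}-\alpha\theta_s)^2\ -\ 1.$$

**Proof** Compare the learner with $x^*=(\alpha,\alpha\theta,0)\in\mathcal V$, conditionally on $\theta$ and on the learner's current prediction. In stage $s$, the probe terms contribute exactly $\frac12(v_{t,s}-\alpha\theta_s)^2$ to the difference in risk.

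The lock terms contribute a non-negative amount. If $A=\{\alpha\}$, their expectation is minimised by $v_j=\alpha\theta_j$. If $\theta$ is a sign vector, they vanish at $x^*$.

In every round the distribution $p$ in use has $p'b_t\ge0$. So the first term of (4) contributes at least $-\epsilon r^2$ per round, and $T\epsilon r^2=1$. ■

### 4.3 The Size of the Gap

**Theorem 6** *For all $n\ge17$ and $T\ge n^{63}$, there is a continuous, $1/8$-mixable proper loss on $n$ outcomes, with values in $[0,2]$, such that*
$$I_t\le3\ \text{ for all }t\ge1\qquad\text{and}\qquad R_T\ge\frac{n\ln T}{2520}.$$
*In this range, taking the supremum over proper losses with $I_T>0$,*
$$\boxed{\ \sup_\ell\ \frac{R_T}{I_T}=\Theta(n\ln T).\ }$$

**Proof** Take $m=\lfloor(n-1)/4\rfloor\ge n/5$, $\mathcal K=\mathcal K_0$, $A=\{\alpha\}$ and $J=[m]$. Let the $\theta_s$ be independent with density $\cos^2(\pi\theta/2)$ on $[-1,1]$.

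Condition on $\theta_{<s}$, on the earlier stages and on the learner's random bits. These are jointly independent of $\theta_s$. Each outcome of stage $s$ has Fisher information $\alpha^2/(2(1-\alpha^2\theta_s^2))\le\alpha^2$ about $\theta_s$. After $l$ such outcomes, the van Trees inequality gives
$$\mathbb E(v_{t,s}-\alpha\theta_s)^2\ge\frac{\alpha^2}{\pi^2+l\alpha^2}.$$
Summing over $0\le l<N$ gives at least $\ln(1+N\alpha^2/\pi^2)$. By (8) and the inequality $1+u/2\ge\sqrt u$, this is at least $\frac16\ln(1/\epsilon)=\frac1{126}\ln T$. Lemma 5 now yields
$$R_T\ge\frac{m\ln T}{252}-1\ge\frac{m\ln T}{504},$$
where we used $m\ge4$ and $T\ge17^{63}$. The other properties come from Lemmas 2 and 4, and the upper bound on the ratio is (2). ■

By (3), this loss has $\operatorname{Tr}\mathsf C(p)\le6$ wherever the Hessian exists, which is almost everywhere. Log loss has trace $n-1$. Yet at horizon $T$ the two have minimax regrets of the same order.

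The loss in Theorem 6 depends on the horizon. With infinitely many outcomes, a single loss serves for all horizons.

**Corollary 7** *There is a bounded, $1$-mixable loss on a countable outcome space with $I_T\le1$ for all $T$ and $R_T\ge T^{1/64}$ for all sufficiently large $T$.*

**Proof** For $k\ge5$, let $\ell^{(k)}$ be the loss of Theorem 6 for $n_k=2^k$ and $T_k=n_k^{63}$. Take the disjoint union of their outcome spaces and add one outcome of zero loss. A prediction consists of one prediction for each block, and outcomes in block $k$ are charged according to $k^{-2}\ell^{(k)}$. Mixability holds block by block.

Conditioning on the number of outcomes in each block gives $I_T\le\sum_{k\ge5}3k^{-2}\le1$. For the lower bound, choose the largest $k$ with $T_k\le T$. Play block $k$ for $T_k$ rounds and the zero-loss outcome afterwards. The regret is $\Omega(k^{-2}n_k\ln T_k)=\Omega(T^{1/63}/\ln T)$. ■

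## 5. Hardness of the Minimax Regret

Theorem 6 leaves open whether some other simple functional of the Bayes risk does better than $I_T$. To address this we use the freedom to choose $\mathcal K$. The locks will record the transcript of an interactive proof, and the adversary will earn regret only from those coins that it leaves unpredictable.

### 5.1 From Protocols to Losses

A *protocol* consists of a length $m\ge4$, a set $J\subseteq[m]$ of *coin positions*, and a non-empty, prefix-closed set of *valid* sign strings of length at most $m$.

- It is *complete* if the bits outside $J$ can be chosen, each as a function of the preceding bits, so that every choice of coins produces a valid string of length $m$.
- It is *$V$-predictable* if there is a function $\chi$ from strings to signs such that every valid string $\sigma$ has at most $V$ coin positions $s$ with $\sigma_s\ne\chi(\sigma_{<s})$. The function $\chi$ need not be efficiently computable.

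The *loss of the protocol* is (4) with $n=4m+1$, $T=n^{63}$ and $A=\mathbb R$. Its cone $\mathcal K$ consists of those $p\in\mathcal K_0$ that have $w_s=0$ for all $s\notin J$ and satisfy
$$w_s\le2m\sum_{j<s}u_{j,-\sigma_j}\tag{9}$$
for every $s\in[m]$ and every invalid string $\sigma$ of length $s-1$.

For $q\in\mathcal K_0$, define the *majority string* $\tau(q)$ by letting $\tau_j(q)$ maximise $u_{j,y}(q)$ over $y$, with ties going to $+1$. Then $u_{j,\tau_j(q)}(q)\ge u_j(q)/2\ge w_s(q)/(2m)$ for $j<s$. Consequently,
$$q\text{ satisfies (9) for every }\sigma\ne\tau(q)_{<s},\text{ whether valid or not.}\tag{10}$$

**Lemma 8** *The loss of a complete protocol has $R_T\ge|J|/32-1$. For any protocol, given $J$ and a polynomial-time test of validity, the Bayes risk at a rational point can be computed to any number of bits in polynomial time.*

**Proof** Let $\theta$ be the string produced by the completing rule from fair independent coins. All its prefixes are valid. So $p^{s,\theta}\in\mathcal K$ for $s\in J$, and Lemma 5 applies.

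Given $\theta_{<s}$, the two possible distributions in stage $s$ have Kullback–Leibler divergence $\frac\alpha2\ln\frac{1+\alpha}{1-\alpha}\le2\alpha^2$. After at most $1/(4\alpha^2)$ outcomes of the stage, Pinsker's inequality bounds the total variation distance by $1/2$. Any guess of $\theta_s$ is then wrong with probability at least $1/4$, so $\mathbb E(v_{t,s}-\alpha\theta_s)^2\ge\alpha^2/4$. By (8), each stage contains at least $1/(4\alpha^2)$ such rounds. Each stage therefore contributes at least $1/32$.

For the second claim, note that $\mathcal K$ has a polynomial-time separation oracle. First test the polynomially many constraints other than (9). If they hold, then by (10) only the prefixes of the majority string remain to be tested. All coefficients are rationals of polynomial length, so the ellipsoid method computes $\operatorname{dist}(p,\mathcal K)$ to any precision (Grötschel et al., 1988). Moreover,
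$$\min\{p'b: b\in\mathcal K^*,\ \|b\|\le\beta\}=-\beta\operatorname{dist}(p,\mathcal K).$$
Replacing $b$ by the scalar $\beta$ expresses $\underline L(p)$ as the minimum of an explicit convex quadratic over a ball, which is again computable in polynomial time. ■

### 5.2 Predictable Protocols Have Small Regret

Consider the loss of a $V$-predictable protocol, and fix a law for $(Y_1,\dots,Y_T)$ in (1). Let $x_t:=x_{p_t}$, with $v$-component $v_t$, and put
$$D(x):=\sum_tD(p_t,x).$$
Let $q_t$ be the point of $\mathcal K$ nearest to $p_t$, and let $\tau_t:=\tau(q_t)$.

We will show that, as far as the probes are concerned, every comparator has a short description. A *code* is a tuple $\omega=(S,s^*,\bar a,\bar v)$. Here $S\subseteq[m]$ has at most $V+1$ elements, $s^*\in[m+1]$, and $\bar a,\bar v$ are multiples of $\epsilon r$ in $[-r,r]$. There are at most $T^{V+4}$ codes. Each code defines vectors $v_t^\omega\in[-r,r]^m$, which depend on the past only through $p_t$:
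$$v^\omega_{t,s}:=\begin{cases}v_{t,s},& s\text{ is not heavy for }p_t,\\ \bar v,& s\text{ is heavy and }s=s^*,\\ -\bar a\,\chi(\tau_{t,<s}),& s\text{ is heavy},\ s\ne s^*,\ s\in S,\\ \bar a\,\chi(\tau_{t,<s}),&\text{otherwise.}\end{cases}$$

**Lemma 9** *For every $x=(a,v,b)\in\mathcal V$ there is a code $\omega(x)$ such that, along every outcome sequence,*
$$\sum_t\sum_sw_s(p_t)\big(v_s-v^{\omega(x)}_{t,s}\big)^2\le57\epsilon\,(D(x)+1).$$

**Proof** Choose signs $\sigma_j$ with $\sigma_jav_j\ge0$, and put $d_j:=|v_j-\sigma_ja|$. Then
$$(v_j+\sigma_ja)^2\ge\max\{a^2,d_j^2\}.\tag{11}$$
Let $s^*$ be the first $j$ with $d_j>\epsilon r$, or $m+1$ if there is none. Let $S$ consist of the coin positions $s$ for which $\sigma_{<s}$ is valid and $\sigma_s\ne\chi(\sigma_{<s})$. Predictability, applied to the longest valid prefix of $\sigma$, gives $|S|\le V+1$. Choose $\bar a$ and $\bar v$ within $\epsilon r$ of $a$ and $v_{s^*}$, with $\bar v=0$ if $s^*=m+1$. This defines $\omega=\omega(x)$.

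By (6), the pairs $(t,s)$ with $s$ not heavy contribute at most
$$\epsilon\sum_t\rho(p_t)\|x-x_t\|^2\le\epsilon D(x).$$

Now consider a round $t$ that has a heavy index, and let
$$\Lambda_t:=\sum_{j,y}u_{j,y}(p_t)(v_j-ya)^2.$$
Comparing $x$ with $(0,0,b)\in\mathcal V$ and using Lemma 3 gives
$$D(p_t,x)\ge M\Lambda_t-2z(p_t)'v\ge M\Lambda_t-6\epsilon^{18}.$$
Summing over these rounds,
$$\sum\Lambda_t\le\epsilon^9\big(D(x)+6\epsilon^{-3}\big)\le6\epsilon^6(D(x)+1).\tag{12}$$

We claim that every index $s$ that is heavy for $p_t$ satisfies
$$(v_s-v^\omega_{t,s})^2\le8\epsilon^2r^2+8\epsilon^{-5}\Lambda_t.\tag{13}$$
For $s=s^*$ this follows from the choice of $\bar v$. For $s>s^*$, Lemma 3 and (11) give $\Lambda_t\ge\epsilon^3d_{s^*}^2\ge\epsilon^5r^2$, while the left side of (13) is at most $4r^2$.

It remains to treat $s<s^*$, where $d_s\le\epsilon r$. Since $w_s(q_t)>0$, the index $s$ is a coin position. If $\sigma_{<s}$ is valid and equal to $\tau_{t,<s}$, then $v^\omega_{t,s}=\sigma_s\bar a$, which is within $2\epsilon r$ of $v_s$. Otherwise $q_t$ satisfies (9) for the string $\sigma_{<s}$, either by the definition of $\mathcal K$ or by (10). Lemma 3 then gives
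$$\sum_{j<s}u_{j,-\sigma_j}(p_t)\ge\frac{\epsilon^2}{4m}-2m\epsilon^8\ge\epsilon^3,$$
so $\Lambda_t\ge\epsilon^3a^2$ by (11). As $|v_s-v^\omega_{t,s}|\le2|a|+2\epsilon r$, this proves (13).

Finally, $\sum_sw_s(p_t)\le1$. By (12) and (13), the heavy pairs contribute at most $8\epsilon+48\epsilon(D(x)+1)$. Adding the other pairs gives the result. ■

**Lemma 10** *The loss of a $V$-predictable protocol has $R_T\le34(V+5)\ln T$.*

**Proof** Put $f_t(x):=\ell(x)-\ell(x_t)$. The expectation in (1) equals $\mathbb E\max_xZ(x)$, where
$$Z(x):=\sum_t\big(\ell_{Y_t}(x_t)-\ell_{Y_t}(x)\big)=\sum_t(p_t-e_{Y_t})'f_t(x)-D(x).$$
The losses are 3-Lipschitz and $\mathcal V$ has dimension at most $2n$. So, at a cost of 3, we may restrict $x$ to a $1/T$-net with at most $T^{2n}$ points.

Write $f_t(x)=\phi_t(\omega(x))+\psi_t(x)$, where
$$\phi_t(\omega):=g(v_t^\omega-v_t),\qquad \psi_t(x):=g\big(v-v_t^{\omega(x)}\big)+h(x)-h(x_t).$$
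Both vectors are determined by the past, and their entries are at most $5r$ in absolute value. Lemma 9 and (6) give
$$\sum_t\|\psi_t(x)\|^2_{p_t}\le8\cdot57\epsilon(D(x)+1)+72\epsilon D(x)\le528\epsilon(D(x)+1).$$
Together with (7) and $\epsilon\le17^{-3}$, this implies
$$\sum_t\|\phi_t(\omega(x))\|^2_{p_t}\le17(D(x)+1).$$
With $\eta_1:=1/34$ and $\eta_2:=1/(1056\epsilon)$, we therefore have
$$D(x)+1\ge\eta_1\sum_t\|\phi_t(\omega(x))\|_{p_t}^2+\eta_2\sum_t\|\psi_t(x)\|_{p_t}^2.$$
Apply Lemma 14 to the family $\phi$, indexed by codes, and to the family $\psi$, indexed by the net. This yields
$$\mathbb E\max_xZ(x)\le4+34(V+4)\ln T+2112\,\epsilon n\ln T.$$
Since $2112\,\epsilon n\le8$ and the law of the outcomes was arbitrary, the lemma follows from (1). ■

### 5.3 A Protocol for Quantified Formulas

Ordinary soundness is not enough here. The adversary may fix the coins of any one round and give up only the regret that those coins would have earned. We need a protocol in which a false statement can be defended only by fixing almost all the coins.

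Two devices achieve this. Old claims are never discarded, so a fixed round cannot undo the verifier's progress. The protocol is also nested within itself, so that the few unfixed rounds are themselves mostly predictable.

We use the polynomials $F_0,\dots,F_k$ that Theorem 15 associates with a quantified Boolean formula $\Phi$.

**Lemma 11** *Fix $d\ge1$ and let $B:=k^d$. From $\Phi$ one can construct in polynomial time a protocol with $B^d$ coins, length at most $3dB^{d+3}$, and a polynomial-time test of validity. It is complete if $\Phi$ is true and $dB^3$-predictable if $\Phi$ is false.*

**Proof** We define protocols $\Pi_1,\dots,\Pi_d$, where $\Pi_l$ has $B^l$ coins. The protocol $\Pi_1$ consists of $B$ coins, and all its strings are valid.

The protocol $\Pi_{l+1}$ works over the field $\mathbb F$ with $2^{B^l}$ elements. For each level $i\in\{0,\dots,k\}$ it keeps a list of claims of the form $F_i(\xi)=c$. Initially the only claim is $F_0(0)=1$. There are $B$ blocks, each with three steps.

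1. For each level $i<k$ with a non-empty list, the recurrence for $F_i$ refers its claims to at most $2B$ values of $F_{i+1}$. Let $\Gamma_i$ be the interpolating curve, of degree less than $2B$, that passes through the corresponding points at fixed distinct nodes in $\mathbb F$. The next non-coin bits specify a polynomial $P_i$ of degree at most $2Bk$. Check that the values of $P_i$ at the nodes reproduce all the claims at level $i$ through the recurrence. For an empty list, the same number of bits is read and ignored.
2. Run a fresh copy of $\Pi_l$, and read its coins as an element $\beta\in\mathbb F$.
3. For each level $i$ treated in step 1, add the claim $F_{i+1}(\Gamma_i(\beta))=P_i(\beta)$. Check any new claim at level $k$ by direct evaluation.

A string is valid if it fails none of the checks that its bits allow one to perform, including those of the inner copies. Validity is prefix-closed and decidable in polynomial time. The lengths satisfy $m_1=B$ and
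$$m_{l+1}=B\big(m_l+k(2Bk+1)B^l\big)\le Bm_l+3B^{l+4},$$
so $m_d\le3dB^{d+3}$. If $\Phi$ is true, choosing $P_i=F_{i+1}\circ\Gamma_i$ throughout passes every check. The protocol is then complete.

Now let $\Phi$ be false, and suppose that $\Pi_l$ is $V_l$-predictable, starting from $V_1=B$. Consider a valid string of $\Pi_{l+1}$ and a block whose first step it has completed. Let $i$ be the highest level that contains a false claim. Such a level exists because the initial claim is false, and $i<k$ by validity.

The check in step 1 forces $P_i\ne F_{i+1}\circ\Gamma_i$. These two polynomials therefore agree on a set $\mathcal H\subseteq\mathbb F$ of at most $2Bk$ elements. If $\beta\notin\mathcal H$, step 3 creates a false claim at level $i+1$. Claims are never removed, so a valid string has at most $k-1$ completed blocks with $\beta\notin\mathcal H$.

Predict the coins of a block by majority vote among the elements of $\mathcal H$ that agree with its coins so far. When none remains, switch to the predictor for $\Pi_l$. Each mistake of the vote at least halves the set of voters, so the vote makes at most $1+\log_2(2Bk)\le B$ mistakes per block. The predictor for $\Pi_l$ is used in at most $k$ blocks, counting an unfinished one. We may thus take $V_{l+1}=kV_l+B^2$, which gives $V_d\le dk^dB^2=dB^3$. ■

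### 5.4 Completion of the Argument

An *instance* consists of integers $T\ge n\ge2$, written in unary, and a Boolean circuit. The circuit evaluates the Bayes risk of a proper loss with values in $[0,2]$, to within $T^{-3}$, at every $p\in\Delta^n$ whose coordinates are multiples of $T^{-4}$. Recall that MA is the class of problems whose positive instances have certificates that can be checked in randomised polynomial time.

**Theorem 12** *The following statements hold.*

*(i.) For every fixed $\gamma\in(0,1/2)$, it is PSPACE-hard to distinguish instances with*
$$\boxed{\ R_T\le n^{\gamma}\qquad\text{from those with}\qquad R_T\ge n^{1-\gamma}.\ }$$
*This remains so when $T=n^{63}$ and the loss is continuous and $1/8$-mixable, with $I_t\le3$ for all $t$.*

*(ii.) Given an instance and an integer $K\ge1$, distinguishing $R_T\ge10C_0Kn\ln T$ from $R_T\le K$ is a promise problem in MA.*

**Proof** For (i), fix $d\ge5/\gamma$. Given $\Phi$, form the protocol of Lemma 11 and the proper version of its loss. By Lemma 8, a circuit for the Bayes risk can be built in polynomial time. Lemmas 2 and 4 supply the stated properties of the loss.

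We have $B^d\le n\le13dB^{d+3}$. We may take $k$ larger than any given constant depending on $d$, and then $n\le B^{d+4}$. If $\Phi$ is true, Lemma 8 gives
$$R_T\ge B^d/32-1\ge B^{d-1}\ge n^{1-\gamma}.$$
If $\Phi$ is false, Lemma 10 gives
$$R_T\le34(dB^3+5)\ln T\le B^4\le n^\gamma.$$
Deciding $\Phi$ is PSPACE-complete, which proves (i).

For (ii), inequality (2) shows that $I_T\ge10K$ in the first case and $I_T\le K$ in the second. The certificate is a grid point $p$, and the verifier estimates $T(\underline L(p)-\mathbb E_p\underline L(\hat p_T))$ from $O(T^2)$ simulated samples. The function $\underline L$ is 1-Lipschitz for $\|\cdot\|_1$, and by coupling so is $p\mapsto\mathbb E_p\underline L(\hat p_T)$. Rounding $p$ to the grid, the error of the circuit and, with high probability, the sampling error each contribute at most 1. The verifier accepts if its estimate exceeds $5K$. ■

**Corollary 13** *Suppose that for some constants $\gamma,c>0$ a quantity $\Psi$ satisfies*
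$$\Psi\le1+R_T\le c\,n^{1-\gamma}(\ln T)^c\,\Psi$$
*on all instances. If $\Psi$ can be computed within a constant factor in polynomial time with an oracle from the polynomial hierarchy, then the polynomial hierarchy equals PSPACE.*

**Proof** We may assume $\gamma<1$. For large $n$, an approximation to $\Psi$ separates the two cases of Theorem 12(i), applied with $\gamma/3$. ■

Consider any fixed number of nested maxima, minima and averages, over variables with polynomially many bits. Apply them to a non-negative function that is efficiently computable from values of $\underline L$. The result meets the computational hypothesis of the corollary, because averages can be approximated within the polynomial hierarchy (Stockmeyer, 1983). This includes maxima over $p$ of eigenvalues or traces of finite-difference Hessians, moduli of smoothness, and versions of (1) with a bounded number of rounds of adaptivity.

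## 6. Discussion

The closest earlier result is (2). Frongillo et al. (2026) show that the factor $n$ is incurred by their loss-independent algorithm on one loss, and that the factor $\ln T$ can separate $R_T$ from $I_T$. The logarithmic separation is familiar from quadratic loss (Abernethy et al., 2009). Threshold classifiers give a further separation of order $\sqrt{\ln n}$ (see Ben-David et al., 2009). We know of no earlier separation between $R_T$ and $I_T$ that is polynomial in $n$. Theorem 6 holds for every learner, including one designed for the loss.

Our results also bear on the comparison between flatness and mixability in van Erven et al. (2012, Section 6). Flatness bounds the curvature of $\underline L$ at $p$ in each direction $e_i-p$, and gives logarithmic regret with no dependence on $n$. The trace of $\mathsf C(p)$ is the average of these curvatures under $p$. One might hope that a bound on the average would suffice, but Theorem 6 and Corollary 7 show that it does not. Every $\eta$-mixable loss has regret $O(\eta^{-1}n\ln T)$ (see Frongillo et al., 2026, Proposition 1.12). In the worst case this cannot be improved even when the *sum* of the eigenvalues of $\mathsf C(p)$ is $O(1/\eta)$.

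On the computational side, Papadimitriou (1985) connected games against a random opponent with PSPACE, and Condon et al. (1997) proved hardness of approximation for such games. Mossel and Umans (2002) studied the approximation of the VC dimension of classes given by circuits. Manurangsi and Rubinstein (2017) studied the Littlestone dimension of explicitly listed classes. In our instances the outcomes are explicitly listed, the optimisation in hindsight is convex and tractable, and the loss is mixable. The hardness comes from the sequential structure of (1) alone.

Several ingredients of the proofs are borrowed. That a curved feasible set can stand in for a curved loss is the theme of Huang et al. (2017). The fixed-point step in Lemma 2 is the one used in defensive forecasting (Chernov et al., 2010). Describing a comparator by the mistakes of a predictor follows Ben-David et al. (2009), and the majority vote is the halving algorithm (Littlestone, 1988). Merging claims along a curve goes back to Lund et al. (1992).

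The results have three limitations. They concern horizons that are a large polynomial in $n$, and the worst ratio $R_T/I_T$ for smaller horizons is not determined. They do not exclude asymptotic formulas for a fixed loss on a fixed finite outcome space. Finally, Corollary 13 does not apply to characterisations that optimise over functions on the simplex, since such functions need not have short descriptions.

## 7. Conclusion

The minimax regret against the best fixed prediction can exceed the i.i.d. regret by a factor of order $n\ln T$, which matches the known upper bound. Improving the exponent of $n$ by any other means is PSPACE-hard. Curvature relative to log loss therefore plays different roles in the two games: it determines the mixability constant for finitely many experts, but it leaves the regret against all predictions undetermined by a factor of order $n$.

## Appendix A. Standard Tools

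We use *Ky Fan's inequality* (Fan, 1972) in the following form. If $\varphi_1,\dots,\varphi_n$ are continuous on $\Delta^n$ and $\sum_ip_i\varphi_i(p)\le1$ for all $p$, then some $p$ satisfies $\varphi_i(p)\le1$ for all $i$.

The *van Trees inequality* (Gill and Levit, 1995) is needed only for a smooth family of distributions with a fixed finite support. Suppose that $\theta$ has density $\cos^2(\pi\theta/2)$ on $[-1,1]$ and that one observation has Fisher information at most $\mathcal I$. Then every estimator based on $l$ conditionally independent observations has mean squared error at least $1/(\pi^2+l\mathcal I)$.

The following maximal inequality is of the offset type used by Rakhlin and Sridharan (2014).

**Lemma 14** *Let $\eta>0$ and let $\Omega$ be finite. For $\omega\in\Omega$ and $t\le T$, let $f_t^\omega\in[-1/\eta,1/\eta]^n$ be determined by $Y_1,\dots,Y_{t-1}$. Then*
$$\mathbb E\max_{\omega\in\Omega}\sum_t\Big[(p_t-e_{Y_t})'f^\omega_t-\eta\|f_t^\omega\|_{p_t}^2\Big]\le\frac{\ln|\Omega|}\eta.$$

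**Proof** For $f\in[-1/\eta,1/\eta]^n$ and $Y\sim p$,
$$\mathbb E\,e^{\eta(p-e_Y)'f}\le e^{\eta p'f}\big(1-\eta p'f+\eta^2\|f\|_p^2\big)\le e^{\eta^2\|f\|_p^2}.$$
So, for each $\omega$, the exponential of $\eta$ times the sum has expectation at most 1. Bound the maximum of these exponentials by their sum and apply Jensen's inequality. ■

Finally, we use the arithmetisation from the proof that IP equals PSPACE (Shamir, 1992; Shen, 1992).

**Theorem 15** *For a closed quantified Boolean formula $\Phi$, there are an efficiently computable integer $k\ge8$, polynomially bounded in the length of $\Phi$, and polynomials $F_0,\dots,F_k$ over $\mathbb F_2$ in $k$ variables and of total degree at most $k$. Over every finite field of characteristic two they have the following properties.*

*(i.) $F_0(0)$ is $1$ if $\Phi$ is true and $0$ otherwise.*

*(ii.) $F_k$ can be evaluated in polynomial time.*

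*(iii.) For $i<k$, the value $F_i(\xi)$ can be computed in polynomial time from $\xi$ and the values of $F_{i+1}$ at two points, which are themselves computable from $\xi$ in polynomial time.*

Here $F_k$ arithmetises the quantifier-free part of $\Phi$, and each step applies a quantifier or linearises one variable. Adding unused variables and repeating polynomials allows $k$ to be increased at will. The field with $2^b$ elements can be constructed deterministically in time polynomial in $b$ (Shoup, 1990).
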